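# Symmetric Cubic Hebbian Networks for Independent Component Analysis: Convergence and the Critical Force of Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Several Hebbian neurons can estimate several independent components if they inhibit each other through linear feedback. Hyvärinen and Oja proved convergence for hierarchical feedback and left the symmetric network open. Here we analyze the symmetric network for non-sphered data, unequal kurtoses and any dimension. Consider the learning function $y-y^3$ with feedback of force $d$. If there are more components of negative kurtosis than neurons and $d>1$, the local minima of the objective function are exactly the states in which the neurons output distinct components of negative kurtosis. For every $d<1$ this can fail. If all components have negative kurtosis, the same conclusion holds for equally many neurons and components when $d\ge2$. At $d=3$ the number of neurons is then arbitrary, and the surplus neurons fall silent. No smaller force guarantees this. In these cases, if no kurtosis is zero, the averaged learning equation separates the components from almost every initial value. Similar results are proven for positive kurtosis.

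## 1 Introduction

In Independent Component Analysis (ICA) (Comon, 1994), one observes a random vector

$$\mathbf x=\mathbf A\mathbf s \tag{1}$$

where $\mathbf A$ is an unknown $m\times n$ matrix of rank $n$, and the components $s_1,\dots,s_n$ are mutually independent. We take them to have zero mean, unit variance and finite fourth moments. The task is to find weight vectors $\mathbf w_k$ whose outputs $y_k=\mathbf w_k^T\mathbf x$ are multiples of different components.

For one output the problem is well understood, because kurtosis has no false extrema of the relevant sign (Delfosse and Loubaton, 1995). Hyvärinen and Oja (1996) turned this fact into learning rules for a single neuron, and connected $N$ such neurons by linear negative feedback. Their convergence theorem concerns a *hierarchical* network, in which each neuron is inhibited only by its predecessors. They also proposed the *symmetric* network, in which all neurons learn in parallel, but found its analysis too complicated to pursue. The difficulty is that the neurons cannot be treated one at a time. Any number of them might hold each other in a mixed state, and feedback of finite force does not even keep the outputs uncorrelated.

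The same objective function underlies the bigradient rule (Wang et al., 1995) and the constant modulus receiver with a cross-correlation penalty (Papadias and Paulraj, 1997; Castedo et al., 1997; Lambotharan and Chambers, 1999). Its stationary points were studied in the latter context. We know of no earlier proof that excludes false minima for general $N$ and unequal kurtoses.

More is known when the data are sphered and the weights are constrained exactly. Papadias (2000) studied identically distributed sources under an orthogonality constraint. Ge et al. (2015) obtained an objective without false minima by using fourth-order couplings between the units. Closest to this paper, Boumal (2024) and Jin (2026) proved the conjecture of Zhai et al. (2020) that the sum of the fourth powers of the entries of a square orthogonal matrix has no false local maxima. This corresponds to equal kurtoses, $N=n$ and infinitely strong feedback. A perturbation argument from that limit gives no control of how the necessary force depends on $n$.

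We show that a fixed force is enough in every dimension. For the basic rule, which estimates components of negative kurtosis, the results are as follows.

| Situation | No false minima | False minima can occur |
|---|---|---|
| More components of negative kurtosis than neurons, other components arbitrary | $d>1$ | $d<1$ |
| $N=n$, all kurtoses negative | $d\ge2$, or $d>1$ with one extra Gaussian input | $d<1$ |
| $N>n$, all kurtoses negative | $d=3$ | $d<3$ |

Two ideas in the proofs come from earlier work. Testing the Hessian in a rank-two direction built on a largest entry is the method of Jin (2026), and our direction reduces to the one used there when the matrix is orthogonal. Using an unoccupied direction to prove that a multiplier matrix is positive semidefinite is standard in low-rank optimization (Journée et al., 2010). What is new is an estimate that remains valid, and sharp, far from orthogonality.

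Section 2 defines the network. Section 3 treats the estimation of some of the components, and Section 4 the estimation of all of them. Convergence is discussed in Section 5 and lower bounds on the feedback in Section 6. Section 7 concludes. All proofs are in Appendix A.

## 2 The Symmetric Network

### 2.1 The learning rule

Let $\mathbf C=E\{\mathbf x\mathbf x^T\}$. The data need not be sphered. For $k=1,\dots,N$, consider the rule

$$\mathbf w_k(t+1)=\mathbf w_k(t)+\mu(t)\,\mathbf x(t)\Big[y_k+\sigma y_k^3-d_0(\mathbf w_k^T\mathbf C\mathbf w_k)y_k-d\sum_{l\ne k}(\mathbf w_k^T\mathbf C\mathbf w_l)y_l\Big]. \tag{2}$$

Here $\mu(t)>0$ is the learning rate, $\sigma=\pm1$ is the sign of the kurtosis sought, $d>0$ is the force of feedback, and $d_0$ is the force with which a neuron inhibits itself.

The *basic network* has $\sigma=-1$ and $d_0=0$. It is the symmetric version of rule (47) of Hyvärinen and Oja (1996). Their rule (8) for sphered data, with feedback from all other neurons, has the same averaged equation after a rescaling, our $d$ being their $d/b$. The choice $d_0=d$ includes the neuron itself in the feedback sum. Up to scaling, it is the bigradient rule with a common learning rate for its two terms.

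### 2.2 The objective function

Put $\mathbf z_k=\mathbf A^T\mathbf w_k$, so that $y_k=\mathbf z_k^T\mathbf s$. Let $\mathbf Z$ be the $N\times n$ matrix with rows $\mathbf z_k^T$. The covariance matrix of the outputs is $\mathbf G=\mathbf Z\mathbf Z^T$, and we write $r_k=G_{kk}$. Define

$$c_i=\sigma\,\mathrm{kurt}(s_i),\qquad c=\max_i c_i,\qquad H=d_0-3\sigma ,$$

where $\mathrm{kurt}(s_i)=E\{s_i^4\}-3$. Since $E\{y_k^4\}=3r_k^2+\sum_i\mathrm{kurt}(s_i)z_{ki}^4$, rule (2) is a stochastic gradient descent, with respect to the weights, for

$$J(\mathbf Z)=\sum_k\Big(\frac H4r_k^2-\frac12r_k\Big)-\frac14\sum_{k,i}c_iz_{ki}^4+\frac d4\sum_{k\ne l}G_{kl}^2 . \tag{3}$$

The last sum runs over ordered pairs. The averaged equation is

$$\dot{\mathbf Z}=-\nabla J(\mathbf Z)\,\mathbf A^T\mathbf A . \tag{4}$$

We call $s_i$ a *target* if $c_i>0$. Let $n_+\ge1$ be the number of targets and $n_0$ the number of components of zero kurtosis. If $H>c$, then $J$ tends to infinity with $\mathbf Z$. Otherwise it is unbounded below.

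For $H>c$, a state $\mathbf Z$ is called *separating* if $\min(N,n_+)$ of the outputs have the form

$$y_k=\pm(H-c_i)^{-1/2}s_i$$

with distinct targets $s_i$, and any remaining outputs are zero. A critical point is a *strict saddle* if its Hessian has a negative eigenvalue.

## 3 Estimating a Subset of the Components

The main result applies when the network leaves at least one dimension of the input unoccupied.

**Theorem 1** *Make the following hypotheses:*

*1) $N\le n_+$ and $N<n_++n_0$;*

*2) $c<H\le3d$ and $c<2d$.*

*Then the local minima of $J$ are exactly the separating states, and the Hessian is positive definite at each of them. If $n_0=0$, every other critical point is a strict saddle.*

The mixture may contain any number of components whose kurtosis has the wrong sign. The force depends neither on $N$, $n$ and $\mathbf A$, nor on how small the kurtoses of the weaker targets are.

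The inequality $c<2d$ in condition 2) has a simple meaning: two neurons that share the strongest target must be able to push each other away from it. Under the other hypotheses, no larger group of neurons needs a stronger feedback than this pair.

*Example 1.* In the basic network $H=3$. Also $c\le2$, because kurtosis is never below $-2$. Thus condition 2) holds for all distributions when $d>1$. Up to an additive constant, the objective is

$$\frac14\sum_kE\{(y_k^2-1)^2\}+\frac d4\sum_{k\neq l}(E\{y_ky_l\})^2,$$

which is the real constant modulus criterion with a cross-correlation penalty.

*Example 2.* Let $d_0=d$. For $\sigma=-1$, condition 2) holds when $d\ge3/2$. For $\sigma=+1$ it reduces to $d>\max_iE\{s_i^4\}$, which is precisely the condition for $J$ to be bounded below.

*Example 3.* Suppose that all components are targets and that we want all of them. Append to $\mathbf x$ one input that carries independent Gaussian noise. Then $n_0=1$, and condition 1) allows $N=n_+$.

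## 4 Estimating All Components

### 4.1 As many neurons as components

The extra input of Example 3 is unnecessary if the feedback is somewhat stronger.

**Theorem 2** *Assume $N=n=n_+$ and $\frac32c\le H\le\frac32d$. Then the separating states are local minima with positive definite Hessian, and every other critical point of $J$ is a strict saddle.*

For the basic network the hypothesis holds when $d\ge2$. With $d_0=d$, it holds for $\sigma=-1$ when $d\ge6$, and for $\sigma=+1$ when $d\ge3+\frac32c$.

### 4.2 An unknown number of components

Hyvärinen and Oja (1996) mention the need to know $n$ as a drawback of sphering. A suitably balanced network finds $n$ by itself.

**Theorem 3** *Assume $n=n_+$ and $H=d>c$. Then the conclusions of Theorem 2 hold for every $N\ge1$.*

Thus, if $N\ge n$, exactly $n$ neurons are active at every local minimum, one for each component. The basic network is balanced when $d=3$. For positive kurtosis one takes $d_0=d+3$ and $d>\max_i\mathrm{kurt}(s_i)$.

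## 5 Convergence of the Learning Rule

**Theorem 4** *Assume one of the following:*

- *the hypotheses of Theorem 1, with $n_0=0$;*
- *the hypotheses of Theorem 1, with $N=n_+=n-1$ and $n_0=1$, as in Example 3;*
- *the hypotheses of Theorem 2 or of Theorem 3.*

*Then, for Lebesgue almost all initial weights, the following statements hold.*

*1) The solution of (4) converges exponentially to a separating state.*

*2) Suppose that the $\mathbf x(t)$ are independent samples of $\mathbf x$ and that the $s_i$ have finite eighth moments. For every $\pi<1$ there is a $\mu_0>0$ such that, whenever $\sum\mu(t)=\infty$ and $\sum\mu(t)^2\le\mu_0$, rule (2) converges to that state with probability at least $\pi$.*

The constant $\mu_0$ may depend on the model and on the initial weights. Boundedness of the iterates is not assumed.

## 6 The Force of Feedback Cannot Be Lowered

**Theorem 5** *Consider the basic network.*

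*1) Let $d<1$ and $2\le N\le n_+$, and let one component take the values $\pm1$ with equal probabilities. Then $J$ has a local minimum with positive definite Hessian at which two neurons output this same component.*

*2) Let $N>n=n_+$, and let $E\{s_i^4\}>d$ for some $i$. Then no separating state is a local minimum.*

The false minimum in 1) attracts an open set of initial values under (4). The situation in 2) is possible for every $d<3$. So the constants $1$ and $3$ are both optimal over the source distributions. For comparison, the sufficient condition (43) of Hyvärinen and Oja (1996) for the hierarchical network requires $d>3$ in our scaling.

## 7 Conclusions

A hierarchy is not needed for the convergence of these networks. Symmetric linear feedback of a fixed force separates raw mixtures in any dimension, and a balanced network also counts the components when their kurtoses have the same sign.

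Some questions remain open. For the basic network we have not settled $N=n$ with $1\le d<2$ and no extra input, nor $N>n$ with $d>3$. Our forgetting term is affine in the output variance, so rules with the forgetting term $\|\mathbf w\|^4\mathbf w$ are not covered. We have also given no bound on the learning time.

## A Appendix: Proofs of Theorems 1–5

### A.1 Derivatives and separating states

Put $P_{kj}=c_jz_{kj}^2$. Let $\boldsymbol\Lambda$ be the symmetric matrix with diagonal entries $\lambda_k=Hr_k-1$ and off-diagonal entries $dG_{kl}$. Then $(\nabla J)_{kj}=(\boldsymbol\Lambda\mathbf Z)_{kj}-P_{kj}z_{kj}$, so the critical points satisfy

$$(\boldsymbol\Lambda\mathbf Z)_{kj}=P_{kj}z_{kj}. \tag{5}$$

With $\mathbf S=\boldsymbol\Delta\mathbf Z^T+\mathbf Z\boldsymbol\Delta^T$, the second derivative in the direction $\boldsymbol\Delta$ is

$$Q(\boldsymbol\Delta)=\mathrm{tr}(\boldsymbol\Delta^T\boldsymbol\Lambda\boldsymbol\Delta)+\frac d2\sum_{k,l}S_{kl}^2+\frac{H-d}2\sum_kS_{kk}^2-3\sum_{k,j}P_{kj}\Delta_{kj}^2 . \tag{6}$$

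If $\mathbf S=\mathbf a\mathbf b^T+\mathbf b\mathbf a^T$, the two middle terms add up to

$$d\|\mathbf a\|^2\|\mathbf b\|^2+d(\mathbf a^T\mathbf b)^2+2(H-d)\sum_ka_k^2b_k^2 . \tag{7}$$

A separating state satisfies (5). Number its nonzero entries as $z_{kk}$, $k\le K=\min(N,n_+)$. Then

$$Q=2\sum_{k\le K}\Delta_{kk}^2+\sum_k\lambda_k\sum_{j\ne k}\Delta_{kj}^2+d\sum_{k<l}(z_{kk}\Delta_{lk}+z_{ll}\Delta_{kl})^2, \tag{8}$$

where products containing $z_{ll}$ with $l>K$ are omitted. For $k\le K$ we have $\lambda_k=c_kz_{kk}^2>0$. Silent neurons $l>K$ occur in our theorems only when $K=n$. The variable $\Delta_{lk}$ then appears only in the term

$$\Big(\frac d{H-c_k}-1\Big)\Delta_{lk}^2, \tag{9}$$

whose coefficient is positive if $H=d$. Hence $Q$ is positive definite at the separating states in Theorems 1–3.

### A.2 Removing the separated neurons

Now let $\mathbf Z$ be a critical point at which $Q\ge0$. Call a nonzero entry in a target column *isolated* if it is the only nonzero entry in both its row and its column. By (5), it equals $\pm(H-c_i)^{-1/2}$.

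Delete the rows and columns of all isolated entries. Since $J$ is additive on block diagonal matrices, the remaining matrix is a critical point with $Q\ge0$ for the smaller problem. It is a local minimum if $\mathbf Z$ was. The numbers $N$, $n$ and $n_+$ have all decreased by the same amount, and $c$ has not increased. We may therefore assume that there are no isolated entries and that $N,n_+\ge1$.

### A.3 The test direction

In this subsection we assume that all $P_{kj}\ge0$ and that some $P_{kj}>0$. Renumber so that $P_{11}$ is largest.

Divide $\mathbf Z$ by $z_{11}$, divide $d$, $H$ and all $c_j$ by $c_1$, and divide $\boldsymbol\Lambda$ and $Q$ by $P_{11}$. This preserves (5), (6), the hypotheses on $c,d,H$, and the relations

$$\Lambda_{kl}=dG_{kl}\quad(k\ne l),\qquad \lambda_k-\lambda_l=H(r_k-r_l).$$

No other property of $\boldsymbol\Lambda$ is needed from its definition. So we may assume

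$$z_{11}=c_1=1,\qquad 0\le P_{kj}\le1,\qquad c\ge1 .$$

Multiplying (5) by $z_{kj}$ and summing over $j$ gives

$$\lambda_kr_k+d\sum_{l\ne k}G_{kl}^2=\sum_jP_{kj}z_{kj}^2 . \tag{10}$$

In particular, $\lambda_k\le1$ for every nonzero row. Equation (5) can also be written as

$$(\mathbf G\mathbf Z)_{kj}=\alpha_{kj}z_{kj},\qquad \alpha_{kj}=r_k+\frac{P_{kj}-\lambda_k}d . \tag{11}$$

Let $\mathbf v$ be the first column and $\mathbf z^T$ the first row of $\mathbf Z$. Note that $(\boldsymbol\Lambda\mathbf v)_l=v_l^3$ and $v_l^2\le1$. For the row, define

$$p=\sum_{j>1}z_j^2,\qquad \rho=\sum_{j>1}P_{1j}z_j^2,\qquad \varepsilon=p-\rho .$$

For the column, define

$$V=\sum_{l>1}v_l^2,\qquad T=\sum_{l>1}v_l^4,\qquad \theta=\frac V{1+V},\qquad \gamma=\min(1,\sqrt T).$$

Finally, put

$$\delta=1-\lambda_1,\qquad \tau=\delta/d,\qquad u=p+\tau,\qquad \alpha=\alpha_{11}=1+u,\qquad \beta=V-u .$$

All these numbers except $\beta$ are nonnegative. Moreover, $T\le\min(V,V^2)$, and $v_l^2\le\gamma$ for $l>1$. We write $\beta^+=\max(\beta,0)$.

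*An auxiliary vector.* Let $\mathbf f=\alpha\mathbf e_1-\mathbf Z\mathbf z$. Then $f_1=\tau$, and (11) gives

$$(\mathbf Z^T\mathbf f)_j=(1-P_{1j})z_j/d . \tag{12}$$

Hence $\mathbf f^T\mathbf v=0$ and $\mathbf f^T\mathbf Z\mathbf z=\varepsilon/d$. It follows that

$$\omega:=d\|\mathbf f\|^2=\alpha\delta-\varepsilon,\qquad d\sum_{l>1}f_l^2=\omega-\delta\tau=(1+p)\delta-\varepsilon . \tag{13}$$

If $p=0$, then $\mathbf Z\mathbf z=\mathbf v$, and $\mathbf f^T\mathbf v=0$ gives $\tau=V$. This is positive because $z_{11}$ is not isolated. So $u>0$ in all cases.

*The second derivative.* Take

$$\boldsymbol\Delta=\alpha\,\mathbf e_1\mathbf e_1^T-\mathbf v\mathbf z^T .$$

Then $\mathbf S=\mathbf f\mathbf v^T+\mathbf v\mathbf f^T$ and

$$\mathrm{tr}(\boldsymbol\Delta^T\boldsymbol\Lambda\boldsymbol\Delta)=\alpha^2(1-\delta)-2\alpha+(1+p)(1+T).$$

The first row and column alone contribute $u^2+\rho+T$ to $\sum P_{kj}\Delta_{kj}^2$. Substitute these into (6) and (7), and use $\alpha^2\delta=\alpha(\omega+\varepsilon)$. Writing $Q$ for $Q(\boldsymbol\Delta)$, we obtain the main estimate

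$$Q\le\omega\beta+2(H-d)Y-u\varepsilon-2\rho-2u^2+(p-2)T, \tag{14}$$

where $Y=\sum_lf_l^2v_l^2$. By (13),

$$dY\le\delta\tau+\gamma(\omega-\delta\tau). \tag{15}$$

*A bound for $\beta$.* By (11), $\sum_l\alpha_{l1}v_l^2=\|\mathbf Z^T\mathbf v\|^2\ge\|\mathbf v\|^4$. Therefore

$$(1+V)\beta\le\sum_{l>1}(\alpha_{l1}-\alpha)v_l^2,\qquad d(\alpha_{l1}-\alpha)=v_l^2-1+\Big(1-\frac dH\Big)(\lambda_1-\lambda_l). \tag{16}$$

If $H\le d$, the inequality $\lambda_l-\lambda_1\le\delta$ for nonzero rows turns (16) into

$$\beta\le\delta\theta/H . \tag{17}$$

If $H\le d$ and $\beta\le0$, then $pT\le uV\le u^2$, and (14) gives

$$Q\le-u^2<0. \tag{18}$$

### A.4 Proof of Theorem 3

Here $H=d$ and all $c_j>0$. If $\mathbf Z\ne0$, then (16) gives $\beta\le0$, and (18) contradicts $Q\ge0$. If $\mathbf Z=0$, the Hessian is minus the identity. Thus the deletion in A.2 must exhaust either the rows or the columns, and the original state is separating. ∎

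### A.5 Proof of Theorem 1

Since $N<n_++n_0$, there is a unit vector $\boldsymbol\xi$ with $\mathbf Z\boldsymbol\xi=0$ that is supported on the indices with $c_j\ge0$. For every $\mathbf a$, (6) gives $0\le Q(\mathbf a\boldsymbol\xi^T)\le\mathbf a^T\boldsymbol\Lambda\mathbf a$. So $\boldsymbol\Lambda$ is positive semidefinite.

By (5), the $j$-th column $\mathbf v_j$ satisfies $\mathbf v_j^T\boldsymbol\Lambda\mathbf v_j=c_j\sum_kz_{kj}^4$. Hence the columns with $c_j<0$ vanish, and all $P_{kj}\ge0$.

Suppose first that some $P_{kj}>0$, and use the notation of A.3. We have $H>1$ and $d>1/2$. The Cauchy–Schwarz inequality for $\boldsymbol\Lambda$, applied to $\mathbf e_l$ and $\mathbf v$, gives

$$\lambda_l\ge\frac{v_l^6}{1+T},\qquad\text{in particular}\qquad \delta\le\delta_0:=\frac T{1+T}. \tag{19}$$

*Case 1: $H\le d$.* By (18) we may assume $\beta>0$. Then $T>0$, $\omega\le(1+V)\delta$, and $\beta\le\delta\theta$ by (17). Hence $\omega\beta\le\delta^2V$ and $V\le u+\delta$. Since $\delta<\min(1,T)$, (14) gives

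$$Q\le(\delta^2+u)(u+\delta)-2u^2-2T\le\delta^3+2u\delta-u^2-2T\le\delta^3+\delta^2-2T<0 .$$

*Case 2: $d<H\le3d$.* Note that $2\delta_0\le\sqrt T\le V$. If $p=0$, we would have $V=\tau<2\delta\le V$. Hence $p>0$.

Put $\eta=\delta_0-\delta\ge0$. For $l>1$ write $a=v_l^2$. Since $T\ge a^2$, (19) gives $\lambda_1-\lambda_l\le\eta+(1-a^3)/(1+a^2)$. Since $0<1-d/H\le2/3$,

$$d(\alpha_{l1}-\alpha)\le a-1+\frac23\cdot\frac{1-a^3}{1+a^2}+\frac23\eta=\frac23\eta-\frac{(1-a)^3}{3(1+a^2)}\le\frac23\eta .$$

By (16) and $d>1/2$,

$$3\beta^+\le4\eta . \tag{20}$$

Next, $2(H-d)\le4d$ and $\varepsilon+\rho=p$. So (13)–(15) give

$$Q\le\alpha\delta\beta^++4\delta(\tau+\gamma+\gamma p)-p\min(4\gamma+u,2)-2u^2+(p-2)T .$$

In the second term, write $\delta=\delta_0-\eta$ and use $\tau+\gamma+\gamma p\ge\gamma\alpha$. With $u^2=u\tau+up$, we get

$$Q\le\alpha\delta\beta^+-4\eta\gamma\alpha+2\tau(2\delta_0-u)+2(2\delta_0\gamma-T)+pR,$$

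where

$$R=4\delta_0\gamma+T-2u-\min(4\gamma+u,2).$$

Let $B=\max(T,\sqrt T)$. Then $2\delta_0\le B\le V$ and $2\delta_0\gamma\le T$. If the minimum in $R$ equals $2$, then $4\delta_0\le1+T$ gives $R\le2T-2u-1$. Otherwise $R\le T-3u$. In both cases $R<2(B-u)$. Since $p>0$,

$$Q<\alpha\delta\beta^+-4\eta\gamma\alpha+2u(B-u).$$

We have $\delta\le\gamma$ and $B-u\le\beta$. If $B>u$, then $u\le\gamma\alpha$, because either $\gamma=1$ or $\gamma=B$. So the last term is at most $2\gamma\alpha\beta^+$. By (20),

$$Q<\gamma\alpha(3\beta^+-4\eta)\le0 .$$

Both cases contradict $Q\ge0$. Hence all $P_{kj}=0$, and we return to the original scaling. Because $\lambda_k=Hr_k-1\ge0$, every row is nonzero, and its nonzero entries lie in columns with $c_j=0$. If $n_0=0$ this is impossible, so the deletion in A.2 exhausted the rows.

If $n_0>0$, take a nonzero column $j$ and a target column $i$, which is zero. Rotating these two columns by an angle $\varphi$ leaves $\mathbf G$ unchanged and lowers $J$ by $\frac14c_i\sin^4\varphi\sum_kz_{kj}^4$. So $\mathbf Z$ is not a local minimum. ∎

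### A.6 Proof of Theorem 2

As in A.4, we have $\mathbf Z\neq0$, and A.3 applies. Now $\frac32\le H\le\frac32d$, so $d\ge1$. The matrix $\boldsymbol\Lambda$ need not be positive semidefinite, and we first find a substitute for (19).

Let $\boldsymbol\xi$ be a unit vector minimizing $\|\mathbf Z\boldsymbol\xi\|$, and put $\nu=d\|\mathbf Z\boldsymbol\xi\|^2$. For every $\mathbf a$,

$$\nu\|\mathbf a\|^2\le d\|\mathbf Z^T\mathbf a\|^2,\qquad \mathbf a^T\boldsymbol\Lambda\mathbf a\ge-3\nu\|\mathbf a\|^2 . \tag{21}$$

The first inequality holds because $\mathbf Z$ is square. The second follows from $Q(\mathbf a\boldsymbol\xi^T)\ge0$ and (7).

The first inequality with $\mathbf a=\mathbf f$ gives $\nu\omega\le\varepsilon$, by (12). In the second, take $\mathbf a=(1+V)\mathbf e_1-\mathbf v$. Then $\|\mathbf a\|^2=V(1+V)$ and $\mathbf a^T\boldsymbol\Lambda\mathbf a=V^2+T-\delta(1+V)^2$, so $\delta\le\theta(1+3\nu)$. Put

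$$U=u+\frac{\beta^+}{1+V}.$$

Then $U\ge\alpha\theta$, with equality if $\beta\ge0$. Since $\omega+\varepsilon=\alpha\delta$, we get

$$\omega^2+(\varepsilon-U)\omega-3\varepsilon U\le0 .$$

This quadratic in $\omega$ is nonpositive at $0$. At $\frac43U+\frac12\varepsilon$ it equals $\frac49U^2-\frac56U\varepsilon+\frac34\varepsilon^2>0$. Therefore

$$\omega\le\tfrac43U+\tfrac12\varepsilon . \tag{22}$$

*Case 1: $H\le d$.* By (18) we may assume $\beta>0$. Put $\phi=u/(1+u)$. From (22) and $\varepsilon\le u$ we get $\delta\le\frac43\theta+\frac32\phi$. Thus (17) gives

$$\beta\le\tfrac89\theta^2+\theta\phi<2 .$$

Since $\theta^2\le V/4$ and $\phi^2\le u/4$, we also have $\beta\le\frac29V+\frac18(V+u)$. With $V=u+\beta$, this implies $\beta<\frac34u$. Now (14) and (22) give

$$Q\le\tfrac43U\beta-2u^2+(u-2)T .$$

If $u\le2$, we use $U\le\frac74u$ and obtain $Q\le-\frac14u^2$. If $u>2$, we use $U\le u+1$ and $T\le u+2$, and obtain $Q\le-(u-2)(u-\frac23)<0$.

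*Case 2: $d<H\le\frac32d$.* We first show that $\lambda_l>-1$ for every nonzero row. Take

$$\mathbf a=\Big(r_l+\frac{1/2-\lambda_l}d\Big)\mathbf e_l-\mathbf G\mathbf e_l .$$

By (11), $d(\mathbf Z^T\mathbf a)_j=(\frac12-P_{lj})z_{lj}$, so $d^2\|\mathbf Z^T\mathbf a\|^2\le r_l/4$. By (10), $d\|\mathbf a\|^2\ge-\lambda_lr_l$. Hence (21) gives both $-\nu\lambda_l\le\frac14$ and $\lambda_l\ge-3\nu$. A negative $\lambda_l$ therefore satisfies $\lambda_l^2\le\frac34$.

Since $0<1-d/H\le\frac13$, it follows that $d(\alpha_{l1}-\alpha)\le v_l^2-\frac13\le\frac23v_l^2$. By (16),

$$\beta^+\le\frac23\cdot\frac T{1+V}. \tag{23}$$

The Cauchy–Schwarz inequality applied to $\mathbf f^T\mathbf v=0$ gives $\delta\tau\le V(\omega-\delta\tau)$, that is, $\delta\tau\le\theta\omega$. Since $2(H-d)\le d$, (15) gives

$$\omega\beta+2(H-d)Y\le\omega L,\qquad L=\beta^++\frac{V+\gamma}{1+V}.$$

Put $q=\sqrt T$, so that $\gamma\le q\le V$. We claim that

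$$L\le u+q-\beta^+\le2u . \tag{24}$$

The second inequality follows from $q\le V\le u+\beta^+$. For the first, (23) gives

$$\frac V{1+V}\le V-\frac T{1+V}\le u-\tfrac12\beta^+,\qquad \frac q{1+V}\le q-\frac T{1+V}\le q-\tfrac32\beta^+ .$$

By (14), (22) and (24),

$$Q\le\tfrac43UL-2u^2+(u-2)T .$$

If $u<1$, we use $UL\le(u+\beta^+)(u+q-\beta^+)\le(u+q/2)^2$ and obtain

$$Q\le-\tfrac23(u-q)^2-(1-u)q^2<0 .$$

Let $u\ge1$. By (23), $\beta^+\le\frac23$ and $U\le u+\frac16\le\frac76u$. Also $L\le1+\beta^+$. If $u\le2$, then (23) gives $T\ge3\beta^+$, and so

$$Q\le\tfrac{14}9u(1+\beta^+)-2u^2-3(2-u)\beta^+ .$$

The right side is affine in $\beta^+$. It is negative at $\beta^+=0$, and at $\beta^+=\frac23$ it equals $-2u^2+\frac{124}{27}u-4<0$. If $u>2$, then $T\le u+\frac23$ gives $Q\le-u^2+\frac{34}{27}u-\frac43<0$.

Every case contradicts $Q\ge0$. So the deletion in A.2 exhausted the matrix. ∎

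### A.7 Proof of Theorem 4

*Part 1.* Let $\mathbf M=\mathbf A^T\mathbf A$. In the variable $\mathbf X=\mathbf Z\mathbf M^{-1/2}$, equation (4) is the ordinary gradient flow of a polynomial that tends to infinity. We use two known results.

- A bounded trajectory of a real analytic gradient flow converges to a critical point (Łojasiewicz, 1984).
- Let a $C^1$ map have an everywhere invertible derivative. Then the points whose iterates converge to a fixed point with an eigenvalue of modulus above one form a null set (Lee et al., 2019).

Apply the second result to the time-one map. It shows that almost every trajectory converges to a critical point with $Q\ge0$. The map from the weights to $\mathbf X$ is linear and onto, so the exceptional weights also form a null set. If $n_0=0$, the limit is separating by Theorems 1–3. Its Hessian is positive definite, so the convergence is exponential.

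It remains to treat $N=n_+=n-1$ with one component of zero kurtosis, which we give the index $0$. By A.5, the rows that are left after the deletion in A.2 are nonzero, are supported on column $0$, and have $\lambda_k\ge0$. By (10), there is at most one such row.

So there are only finitely many non-separating critical points $\mathbf Z^*$ with $Q\ge0$. At such a point one neuron $k$ outputs $z^*s_0$ with $z^*=\pm H^{-1/2}$, and one target $i$ is unused. The computation that gave (8), now with $\lambda_k=0$, shows that the kernel of the Hessian is spanned by $\mathbf e_k\mathbf e_i^T$.

Hence there is a one-dimensional center manifold $\mathbf Z(h)=\mathbf Z^*+h\,\mathbf e_k\mathbf e_i^T+O(h^2)$, on which the flow is $\dot h=\psi(h)$. Along it, $\nabla J=-\psi(h)\mathbf Z'(h)\mathbf M^{-1}$. Take the inner product of both sides with $\mathbf v_0\mathbf e_i^T-\mathbf v_i\mathbf e_0^T$, where $\mathbf v_0$ and $\mathbf v_i$ are columns of $\mathbf Z(h)$. The terms with $\boldsymbol\Lambda$ cancel, and we get

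$$c_iz^*h^3+O(h^4)=\psi(h)\big[z^*(\mathbf M^{-1})_{ii}+O(h)\big].$$

So $\mathbf Z^*$ repels on both sides within the center manifold.

By the reduction principle (Kuznetsov, 2004, Section 5.1), the flow near $\mathbf Z^*$ is topologically equivalent to the product of $\dot h=\psi(h)$ and a linear contraction. The trajectories that stay near $\mathbf Z^*$ and converge to it therefore lie on its stable manifold, which is smooth and of codimension one. Thus its basin is a null set.

*Part 2.* Fix an initial value whose trajectory under (4) converges to a separating state $\mathbf X^*$. Rule (2) takes the form

$$\mathbf X(t+1)=\mathbf X(t)-\mu(t)\nabla_{\mathbf X}J(\mathbf X(t))+\mu(t)\boldsymbol\zeta(t),$$

where the $\boldsymbol\zeta(t)$ are martingale differences. Their conditional variances are bounded on bounded sets, because the eighth moments are finite.

Take a ball that contains the unit neighborhood of the trajectory of (4). Let $\mathbf N(t)=\sum_{t'<t}\mu(t')\boldsymbol\zeta(t')$, stopped when $\mathbf X$ leaves this ball. This martingale converges almost surely. By Doob's inequality, for any $b>0$ we have $\sup_t\|\mathbf N(t)\|\le b$ except with probability $O(\mu_0/b^2)$.

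On this event, and before the exit, $\mathbf X-\mathbf N$ follows the Euler scheme of the gradient flow, with steps at most $\sqrt{\mu_0}$ and an error $O(b)$ in the gradient. Near $\mathbf X^*$, an exact gradient step contracts the distance to $\mathbf X^*$ by a factor $1-\kappa\mu(t)$, for some $\kappa>0$. For small $b$ and $\mu_0$, Gronwall's inequality shows that the iterates reach a small ball in this region. The contraction keeps them there, so no exit occurs.

The process $\mathbf X(t)-\mathbf N(t)+\mathbf N(\infty)$ follows the same scheme with an error that tends to zero. Since $\sum\mu(t)=\infty$, it converges to $\mathbf X^*$, and so does $\mathbf X(t)$. Choosing first $b$ and then $\mu_0$ small enough proves the claim. ∎

### A.8 Proof of Theorem 5

*Part 1.* Let $s_1$ be the binary component, so that $c_1=2$. Put $r=1/(1+d)$ and $\mathbf z_1=\mathbf z_2=\sqrt r\,\mathbf e_1$. Let the other neurons separate other, distinct targets.

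This state satisfies (5). The block of $\boldsymbol\Lambda$ for the first two neurons has diagonal entries $(2-d)r$ and off-diagonal entry $dr$. Hence $\boldsymbol\Lambda$ is positive definite when $d<1$.

Split a direction $\boldsymbol\Delta$ into its part on the nonzero entries of $\mathbf Z$ and the rest. These two parts give no cross term in (6). On the second part, $Q\ge\mathrm{tr}(\boldsymbol\Delta^T\boldsymbol\Lambda\boldsymbol\Delta)$, which is positive definite. On the first part we may use the $r_k$ as coordinates. The first two neurons then contribute

$$\tfrac14(r_1^2+r_2^2)+\tfrac d2r_1r_2-\tfrac12(r_1+r_2)$$

to $J$, and this has a positive definite Hessian when $d<1$. Each other neuron contributes a strictly convex quadratic in its own $r_k$. So $Q$ is positive definite.

*Part 2.* In the basic network, $H-c_i=E\{s_i^4\}$. At any separating state there is a silent neuron, and the coefficient in (9) is negative for the component with $E\{s_i^4\}>d$. ∎
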